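# High-Dimensional Dynamics of the Independent Metropolis-Hastings Sampler with Self-Trained Flow Proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An independent Metropolis-Hastings sampler can learn its proposal by fitting a normalizing flow to its own states. Ergodic theory gives conditions under which this procedure is eventually correct, but does not describe the learning phase in high dimension. We prove a scaling limit for that phase. Although the flow is trained by maximum likelihood, its parameters follow the gradient flow of the *reverse* Kullback-Leibler divergence on an explicit clock. The result covers local coupling flows on interacting lattice systems. When the target belongs to an exponential family of proposals, the limit is annealing at constant thermodynamic speed, and the chain exhibits cutoff. If the annealing path has length $L\asymp\sqrt d$, training on the whole history takes $\exp\{(\frac12+o(1))(3L)^{2/3}\}$ steps. Training that forgets old states takes polynomially many.

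## 1 INTRODUCTION

Markov chain Monte Carlo (MCMC) draws samples from a density known up to a constant. In the independent Metropolis-Hastings sampler, candidates come from a proposal that ignores the current state. The method is nearly ideal when the proposal is close to the target. However, a small error in each of $d$ coordinates already makes its cost exponential in $d$.

Normalizing flows provide proposals that can be learned. Samples from the target are unavailable at the outset, so the flow is often fitted to the states of the chain that it drives. Brofos, Gabrié, Brubaker and Lederman (2022) call this objective the *pseudo-likelihood* and give conditions for ergodicity. The objective stands in for the forward Kullback-Leibler (KL) divergence, and is preferred to the reverse divergence because the latter seeks modes.

This reasoning supposes that the states resemble samples from the target. From a cold start in high dimension they do not, and with the initial proposal they would not for an exponentially long time. We therefore ask, "What does the sampler learn before it mixes, and how long does the learning take?" We give three answers.

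1. **It descends the reverse divergence.** The parameters follow the reverse-KL gradient flow, whether or not the family contains the target (Theorem 4.2). They can move directly away from the maximum likelihood fit (Section 5.2).
2. **Its mixing time has an exact asymptotic law.** For a target in a regular exponential family, the chain mixes abruptly when an explicit clock reaches the length of the annealing path (Theorem 4.3).
3. **Memory determines the cost.** Equal weighting of the history costs $\exp(\Theta(d^{1/3}))$ steps (Corollary 4.4). This also applies to the replay algorithm of Brofos et al., already for a Gaussian shift (Proposition 4.5). With forgetting, $\tilde O(d^{3/2})$ steps suffice for product families and $\tilde O(d^{5/2})$ for full affine flows on well-conditioned Gaussian targets (Theorem 4.6).

Section 2 defines the sampler and Section 3 discusses earlier work. Section 4 states the results, and Section 5 verifies their hypotheses in examples. The remaining proofs are in the appendices.

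## 2 PRELIMINARIES

Let $\pi$ and $q_\theta$ be positive densities with respect to a common measure. The parameter $\theta$ ranges over a compact convex set $\mathcal Y\subset\mathbb R^k$, and $\log q_\theta(x)$ is twice continuously differentiable in $\theta$. We write $|\cdot|$ for the Euclidean norm and $\mathbb E_\theta$ for expectation under $q_\theta$. Total variation distance takes values in $[0,1]$.

### 2.1 Weights and Scores

Define the score, the reverse divergence, the centered log-weight and its variance by
$$S_\theta=\nabla_\theta\log q_\theta,\qquad D(\theta)=\mathrm{KL}(q_\theta\Vert\pi),\qquad \xi_\theta=\log\frac{\pi}{q_\theta}+D(\theta),\qquad \sigma(\theta)^2=\mathbb E_\theta\xi_\theta^2 .$$
We assume the usual identities obtained by differentiating under the integral:
$$\mathbb E_\theta S_\theta=0,\qquad \nabla D(\theta)=-\mathbb E_\theta[\xi_\theta S_\theta].\tag{1}$$

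### 2.2 The Self-Trained Sampler

**Definition 2.1.** A *memory schedule* is a deterministic sequence with $N_0\ge3$ and $N_n\le N_{n+1}\le N_n+1$. Its learning rate $\gamma_n$ and its *clock* $\tau_n$ are given by
$$\gamma_n=\frac1{N_n},\qquad b_n=\sqrt{2\log N_n},\qquad \tau_n=\sum_{i<n}\gamma_ib_i .$$

Let $\Phi$ be a smooth, strongly convex function, with Bregman divergence $B(z,\theta)=\Phi(z)-\Phi(\theta)-(z-\theta)\cdot\nabla\Phi(\theta)$.

**Definition 2.2.** The *self-trained sampler* starts from $\theta_0\in\mathcal Y$. At step $n\ge0$ it sets $\Theta_n=\theta_n$ and draws $Y_{n+1}\sim q_{\Theta_n}$. The first proposal is accepted, so $X_1=Y_1$. Afterwards $X_{n+1}=Y_{n+1}$ with probability
$$\min\Big\{1,\frac{\pi(Y_{n+1})\,q_{\Theta_n}(X_n)}{\pi(X_n)\,q_{\Theta_n}(Y_{n+1})}\Big\},$$
and $X_{n+1}=X_n$ otherwise. With $S_n=S_{\theta_n}(X_{n+1})$, the parameter is then updated to
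$$\theta_{n+1}=\arg\max_{\theta\in\mathcal Y}\ \{\gamma_n\,\theta\cdot S_n-B(\theta,\theta_n)\}.\tag{2}$$

For $\Phi=|\theta|^2/2$, this is projected stochastic gradient ascent on the log-likelihood of the current state.

Let $\mathcal F_n$ denote the history before $Y_{n+1}$ is drawn. A *$\kappa$-perturbed* sampler may propose from any $\mathcal F_n$-measurable $\Theta_n\in\mathcal Y$ with $|\Theta_n-\theta_n|\le N_n^{-1/\kappa}$. This includes the sampler itself, and will allow us to treat replay.

### 2.3 Exponential Families

Suppose $q_\theta=\exp(\theta\cdot T-A(\theta))$, and write $\eta=\nabla A$. For such families we take $\Phi=A$. While the constraint is inactive, (2) reads
$$\eta(\theta_{n+1})=(1-\gamma_n)\,\eta(\theta_n)+\gamma_nT(X_{n+1}).$$
With $N_n=N_0+n$, this maximizes the pseudo-likelihood of the whole history exactly, the initial proposal counting as $N_0-1$ observations. With $N_n\equiv N$, it forgets states after about $N$ steps. We use the following condition.

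**(E)** $\pi=q_{\theta^*}$ for some $\theta^*\in\mathcal Y$, and $\kappa^{-1}I\preceq\nabla^2A\preceq\kappa I$ within distance $1/\kappa$ of $\mathcal Y$.

The annealed densities proportional to $q_{\theta_0}^{1-\beta}\pi^\beta$ correspond to the segment from $\theta_0$ to $\theta^*$. With $u_0=\theta^*-\theta_0$, the *thermodynamic length* of this path is its length in the Fisher metric:
$$L=\int_0^1\big(u_0^\top\nabla^2A(\theta_0+\beta u_0)\,u_0\big)^{1/2}\,\mathrm d\beta .\tag{3}$$

## 3 RELATED WORK

Ergodicity of adaptive samplers was studied by Andrieu and Moulines (2006), Roberts and Rosenthal (2007) and Holden et al. (2009). Self-trained flows were developed by Gabrié et al. (2022) and analyzed by Brofos et al. (2022). The latter treat the reverse-KL flow and pseudo-likelihood training as separate adaptation mechanisms. Theorem 4.2 shows that they trace the same curve in high dimension.

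Training on the current state is known in variational inference as Markovian score climbing (Naesseth et al., 2020). Kim et al. (2022) give non-asymptotic rates assuming a bound on the importance weight. As they note, that bound is at least $\exp\mathrm{KL}(\pi\Vert q_\theta)$, which is exponential in $d$ here. Brown and Rosenthal (2024) and Hofstadler and Rudolf (2026) obtain quantitative results from convergence properties of the individual kernels. In our setting those kernels are exponentially slow during almost all of the learning phase. For fixed proposals, see Chatterjee and Diaconis (2018) on importance sampling and Brown (2026) on cutoff for the independence sampler.

The closest precedents for Theorem 4.2 concern importance-weighted gradient estimators. Geffner and Domke (2021) observed empirically that they are biased toward reverse-KL minimizers in high dimension. Daudel and Roueff (2024) showed that a reparameterized estimator reverts to reverse-KL behavior when the weights collapse. These estimators use a fresh batch at each parameter value. Here one state is reused for many updates and changes the proposal that must replace it. We know of no earlier scaling limit or sharp mixing time for this feedback system.

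Several ingredients come from elsewhere. In evolution strategies it is known that selection followed by refitting is a natural gradient step, and that selecting the best of $N$ samples gains about $\sqrt{2\log N}$ standard deviations (Beyer, 2001; Ollivier et al., 2017). Chopin et al. (2024) relate reverse-KL mirror descent to tempering. For thermodynamic length see Crooks (2007). We also use the standard three-point inequality of mirror descent (Beck and Teboulle, 2003).

## 4 ANALYTICAL APPARATUS

We first treat general flows and targets, and then targets that the proposal family contains.

### 4.1 General Flows

Let $u=-(\nabla^2\Phi)^{-1}\nabla D$. The next definition collects the estimates expected of a system with $d$ local components. The norm $\|\cdot\|$ is typically a maximum over sites.

**Definition 4.1.** Let $\kappa\ge2$. The system is *$\kappa$-regular of size $d$* if $k\le\kappa d$, there is a norm with $|v|/(\kappa\sqrt d)\le\|v\|\le\kappa|v|$ in which $\mathcal Y$ has diameter at most one, and the following hold on $\mathcal Y$.

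- **(R1)** $\kappa^{-1}I\preceq\nabla^2\Phi\preceq\kappa I$ and $|\nabla^3\Phi[w,v,v']|\le\kappa\|w\||v||v'|$. Also $\|u\|\le\kappa$. In the Euclidean norm, $u$ is $\kappa$-Lipschitz and $\sigma^2$ is $\kappa\sqrt d$-Lipschitz.
- **(R2)** If $\|w\|\le1$ and $F$ is $w\cdot S_\theta$ or $\xi_\theta+w\cdot S_\theta$, then $\psi(\lambda)=\log\mathbb E_\theta e^{\lambda F}$ satisfies $\psi''+|\psi'''|\le\kappa d$ for $|\lambda|\le1/\kappa$.
- **(R3)** There is a set $\mathcal T$ on which $|S_\theta|\le\kappa\sqrt d$ and $|(\nabla_\theta^2\log q_\theta)w|\le\kappa\sqrt d\,\|w\|$ for all $\theta$ and $w$. With probability at least $1-\kappa e^{-d^{2/5}}$, a draw $Y\sim q_\theta$ lies in $\mathcal T$ and satisfies $\max_{\|w\|\le1}w\cdot S_\theta(Y)\ge d/\kappa$.

A parameter is *interior* if the $\|\cdot\|$-ball of radius $1/\kappa$ around it lies in $\mathcal Y$.

These conditions require no mixing of any Markov kernel and no convexity of $D$.

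**Theorem 4.2 (Scaling limit).** *For every $\kappa\ge2$ and $\varepsilon\in(0,1)$ there exist $a\ge1$ and $d_0$ with the following property. Consider a $\kappa$-regular system of size $d\ge d_0$ and a $\kappa$-perturbed sampler with $d^a\le N_0\le e^{d^{1/3}}$. Let $\vartheta$ solve*
$$\dot\vartheta=-\frac{(\nabla^2\Phi(\vartheta))^{-1}\,\nabla D(\vartheta)}{\sigma(\vartheta)},\qquad\vartheta(0)=\theta_0,\tag{4}$$
*on $[0,\bar\tau]$, where $\bar\tau\le\kappa\sqrt d$. Suppose that $\vartheta$ remains interior and that $\sigma(\vartheta)\ge\sqrt d/\kappa$. Then, with probability at least $1-\varepsilon$,*
$$|\theta_n-\vartheta(\tau_n)|\le\varepsilon\sqrt d\qquad\text{whenever }\tau_n\le\bar\tau .$$

Appendix B contains the proof. Its idea is that the current state behaves like the heaviest of the last $N_n^{1-o(1)}$ proposals. The log-weight of that state is about $b_n$ standard deviations above average. By (1), this selection displaces its score by $-b_n\nabla D/\sigma$. The score also has a much larger random part. That part trains the flow on the state itself, lowers its weight, and causes it to be replaced before it distorts the trajectory.

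### 4.2 Targets in the Proposal Family

Under (E) we have
$$D(\theta)=B(\theta^*,\theta),\qquad u(\theta)=\theta^*-\theta,\qquad\xi_\theta=u\cdot S_\theta,\qquad\sigma^2=u^\top\nabla^2A\,u .$$
Hence (4) traverses the annealing path at unit Fisher speed, although the algorithm has no temperature parameter.

**Theorem 4.3 (Cutoff).** *For every $\kappa\ge2$ and $\varepsilon\in(0,1)$ there exist $a\ge1$ and $d_0$ with the following property. Consider a $\kappa$-regular system of size $d\ge d_0$ satisfying (E). Let $\theta_0$ and $\theta^*$ be interior, with $|\theta^*-\theta_0|\ge\sqrt d/\kappa$. Suppose $d^a\le N_0\le e^{d^{1/3}}$ and $N_n\ge n^{1/\kappa}$. Then every $\kappa$-perturbed sampler satisfies, for all $n\ge1$,*
$$\|\mathrm{Law}(X_n)-\pi\|_{\mathrm{TV}}\ \begin{cases}\ge1-\varepsilon&\text{if }\tau_n\le(1-\varepsilon)L,\\ \le\varepsilon&\text{if }\tau_n\ge(1+\varepsilon)L.\end{cases}$$

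We prove this in Appendix C.

**Corollary 4.4.** *In Theorem 4.3 take $N_0=\lceil d^a\rceil$, enlarging $d_0$ if necessary.*

*(i) If $N_n=N_0+n$, the distance is at least $1-\varepsilon$ when $\log n\le\frac{1-\varepsilon}2(3L)^{2/3}$, and at most $\varepsilon$ when $\log n\ge\frac{1+\varepsilon}2(3L)^{2/3}$.*

*(ii) If $N_n=\max\{N_0,\sqrt n\}$, the same bounds hold for $n\le(1-\varepsilon)n_*$ and $n\ge(1+\varepsilon)n_*$ respectively, where $n_*=N_0L/\sqrt{2\log N_0}$.*

*Proof.* In (i), comparison with an integral gives $\tau_n=(b_n^3-b_0^3)/3+o(1)$, and $b_0^3=o(L)$. In (ii), $\tau_n=nb_0/N_0$ for $n\le N_0^2$, and $n_*=o(N_0^2)$. ∎

Algorithm 1 of Brofos et al. (2022) takes gradient steps on states replayed uniformly from the history. Its steps can be far larger than $1/n$, but this does not remove the delay.

**Proposition 4.5 (Replay).** *Let $q_\theta=\mathrm{Normal}(\theta,I_d)$ and $\pi=q_{\theta^*}$, with $L=|\theta^*-\theta_0|\in[\sqrt d/\kappa,\kappa\sqrt d]$. Fix $\alpha\in(0,1)$. Seed a buffer with $N_0-1$ independent draws from $q_{\theta_0}$, and set $\Theta_0=\theta_0$. After each Metropolis-Hastings step, append $X_{n+1}$ to the buffer, draw $Z_n$ uniformly from it, and set*
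$$\Theta_{n+1}=\Theta_n+(N_0+n)^{-\alpha}S_{\Theta_n}(Z_n).$$
*Then the conclusion of Corollary 4.4(i) holds, with $a$ and $d_0$ depending on $\kappa$, $\varepsilon$ and $\alpha$.*

The proof is in Appendix D. Our last result gives an explicit polynomial bound and does not use Definition 4.1.

**Theorem 4.6 (Polynomial time).** *Assume (E) with $\kappa\ge2$, and let $R\ge1$ bound the Euclidean diameter of $\mathcal Y$. Run the self-trained sampler with $N_n\equiv N$, and put $\omega=(k+R^2)(\log N)^2/N$. There is a constant $C$, at most a fixed power of $\kappa$, such that the following holds. If $\omega\le1/C$ and $n=\lceil CN(R+\log N)\rceil$, then a state chosen uniformly from $X_{n+1},\dots,X_{n+N}$ has law within $C\sqrt\omega$ of $\pi$ in total variation.*

Accuracy $\varepsilon$ therefore takes $\mathrm{poly}(\kappa)\,\tilde O((k+R^2)R/\varepsilon^2)$ steps from any $\theta_0\in\mathcal Y$. This is proved in Appendix C.

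## 5 EXAMPLES

### 5.1 Sitewise and Affine Flows

Let $p_t$ be a fixed minimal exponential family with statistic $T_1$. Let $\mathcal Y_1$ be a compact convex body in the interior of its natural domain. Take $q_\theta=\prod_{i=1}^dp_{\theta_i}$ and $\mathcal Y=\mathcal Y_1^d$, with $\|v\|=\max_i|v_i|/\operatorname{diam}\mathcal Y_1$. The target may be a member of this family. It may also be $\pi_1^{\otimes d}$, provided $\mathbb E_{p_t}e^{c|\log\pi_1|}$ is bounded for $t$ near $\mathcal Y_1$, for some $c>0$.

Conditions (R1) and (R2) follow by summing one-site bounds. For (R3), take $\mathcal T=\{\sum_i|T_1(x_i)|^2\le Cd\}$. All $|T_1(Y_i)|$ are at most $d^{0.45}$, except with probability $Cde^{-cd^{0.45}}$. The variables truncated at that level satisfy $\mathbb E\exp(|T_1|^2/\sqrt d)\le1+O(d^{-1/2})$, so Markov's inequality gives the required bound on $q_\theta(\mathcal T^c)$. The lower bound on the score follows from Hoeffding's inequality, applied to the one-site score norms truncated at one. The system is therefore regular, and (E) holds for targets in the family.

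This includes coordinatewise shift-and-scale flows. From $\mathrm{Normal}(0,I)$ to $\mathrm{Normal}(0,s^2I)$ the length is $L=\sqrt{2d}\,|\log s|$. Training on the whole history thus mixes at
$$\log n\sim\big(\tfrac94\,d\log^2s\big)^{1/3}.$$
It also includes double wells $p_t(x)\propto\exp(t_1x+t_2x^2-x^4)$, whose products can have $2^d$ modes. In both cases Theorem 4.6 gives $\tilde O(d^{3/2})$ steps with forgetting.

For full affine flows take $T(x)=(x,-xx^\top/2)$ and $\mathcal Y=\{(h,P):|h|\le m,\ m^{-1}I\preceq P\preceq mI\}$, with $m\ge2$. Under $\mathrm{Normal}(\mu,\Sigma)$,
$$\operatorname{Var}(v\cdot x-\tfrac12x^\top Vx)=|\Sigma^{1/2}(v-V\mu)|^2+\tfrac12\operatorname{tr}\big((V\Sigma)^2\big).$$
So (E) holds with $\kappa=\mathrm{poly}(m)$, and Theorem 4.6 gives $\mathrm{poly}(m)\,\tilde O(d^{5/2})$ steps. The discretized Brownian bridge of Brofos et al. has $m=\mathrm{poly}(d)$, and is therefore sampled in polynomial time.

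### 5.2 Likelihood Training that Seeks a Mode

Let $q_\theta=\mathrm{Normal}(\theta,I_d)$ on $\mathcal Y=[-2m,2m]^d$. Let $\pi=\pi_1^{\otimes d}$, where $\pi_1$ is the equal mixture of $\mathrm{Normal}(\pm m,1)$ and $m$ is a large constant. The forward divergence is $|\theta|^2/2$ plus a constant, so its minimizer is $0$. In contrast, coordinate $i$ of $u$ is
$$m\,\mathbb E\tanh\big(m(\theta_i+Z)\big)-\theta_i,\qquad Z\sim\mathrm{Normal}(0,1).$$
For large $m$, the first term exceeds $m/2$ when $\theta_i\ge1$ and exceeds $m-1$ when $\theta_i\ge m/2$. The coordinate is thus positive on $[1,m-1]$.

Started at $(1,\dots,1)$, the solution of (4) reaches $(m-1,\dots,m-1)$ in time $O(\sqrt d)$. By Theorem 4.2 the sampler follows it. Pseudo-likelihood training therefore *increases* the forward divergence by order $d$, even though that divergence is strongly convex.

### 5.3 Coupling Flows on a Lattice

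Place an angle at each of the $d$ vertices of a graph of bounded degree. Let $\log\pi$ be, up to a constant, a sum of $d$ uniformly smooth and bounded terms of bounded range. The XY model at any fixed temperature is an example.

Let $q_\theta$ be the image of the uniform distribution under a fixed number of coupling layers. Each layer moves a site by a circle diffeomorphism that depends on nearby frozen sites and on the site's own parameter block $\theta_i$, which ranges over a fixed convex body. Assume uniform bounds on the derivatives of these maps and their inverses. Assume also that the Fisher information has trace at least $cd$. Take $\Phi=|\theta|^2/2$ and the sitewise maximum norm.

The flow and its inverse have bounded range. Hence $D$ and $\sigma^2$ are sums of $O(d)$ smooth local functions of $\theta$, which gives (R1).

Each $F$ in (R2) is a sum of $O(d)$ bounded local functions of the independent base variables. We use Theorem 9.1.7 of Féray et al. (2016): a sum of $n$ variables bounded by $K$, with a dependency graph of maximal degree $\Delta$, has $r$-th cumulant at most $2^{r-1}r^{r-2}n(\Delta+1)^{r-1}K^r$ in absolute value. Summing the cumulant series gives (R2).

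Finally, (R3) holds with $\mathcal T$ the whole space, by the trace bound and the bounded differences inequality. Thus Theorem 4.2 applies to these nonlinear flows.

## 6 CONCLUSION

In high dimension, a flow trained on its own Metropolis-Hastings chain first descends the reverse KL divergence. If the proposal family is exponential and contains the target, this descent is an annealing scheme. Its length and the memory schedule then determine the mixing time. If the family does not contain the target, the descent can be mode seeking. This is consistent with ergodicity, which concerns $n\to\infty$ at fixed $d$.

Our results concern one chain without local moves. The sharp laws need an initial memory of at least a large power of $d$, and (R3) excludes flows whose few parameters are shared by all sites. Whether local moves or parallel walkers change the limit remains open.

## A Proofs Concerning the Weight of the Current State

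**Conventions.** Suppose one of the statements "there exist $a$ and $d_0$" failed. There would then be a sequence of counterexamples with $d\to\infty$ and $\log N_0/\log d\to\infty$. We work along such a sequence, and "with high probability" means with probability tending to one.

Constants $c,C$ depend only on $\kappa$. Terms $o(\cdot)$ are uniform in the time index and may depend on other fixed parameters. A quantity is *negligible* at time $n$ if it is bounded by a fixed negative power of $N_n$. It remains negligible after multiplication by a polynomial in $d$ and $\log N_n$.

Put $\Gamma_{j,n}=\sum_{j\le i<n}\gamma_i$. Then $\log(N_n/N_j)\le\Gamma_{j,n}$, and summing the one-step version gives $b_n^3\le b_0^3+6\tau_n$. As long as $\tau_n=O(\sqrt d)$, it follows that
$$b_n=O(d^{1/6}),\qquad\Gamma_{0,n}\le\tau_n/b_0=o(\sqrt d),\qquad n\le N_n\Gamma_{0,n}\le e^{O(d^{1/3})}.\tag{5}$$

**The update.** Write $\Delta_n=\theta_{n+1}-\theta_n$. Optimality in (2) gives
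$$\nabla\Phi(\theta_{n+1})-\nabla\Phi(\theta_n)=\gamma_nS_n-\nu_n,\qquad(z-\theta_{n+1})\cdot\nu_n\le0\quad\text{for all }z\in\mathcal Y.\tag{6}$$
Taking $z=\theta_n$ shows
$$\gamma_nS_n\cdot\Delta_n\ge|\Delta_n|^2/\kappa,\qquad|\Delta_n|+|\nu_n|\le C\gamma_n|S_n|.\tag{7}$$
The identity $B(z,\theta_{n+1})-B(z,\theta_n)=(\theta_{n+1}-z)\cdot(\gamma_nS_n-\nu_n)-B(\theta_{n+1},\theta_n)$ yields
$$B(z,\theta_{n+1})\le B(z,\theta_n)+\gamma_n(\theta_n-z)\cdot S_n+C\gamma_n^2|S_n|^2\quad\text{for all }z\in\mathcal Y.\tag{8}$$

**Conditioning.** We will choose increasing sets $\mathcal T_n$ such that, for every $\theta\in\mathcal Y$,
$$|S_\theta|\le G_n\text{ on }\mathcal T_n,\qquad q_\theta(\mathcal T_n^c)\le N_n^{-2\kappa},\tag{9}$$
where $G_n$ is polynomial in $d$ and $\log N_n$. The *conditioned sampler* draws $Y_{n+1}$ from $q_{\Theta_n}$ conditioned on $\mathcal T_n$ and keeps the same acceptance formula. It can be coupled to agree with the original sampler except with probability $\sum_n\sup_\theta q_\theta(\mathcal T_n^c)$. In the conditioned sampler, $Y_{n+1}$ has conditional density at most $2q_{\theta_n}$.

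**Lemma A.1.** *Let $q,q'$ be positive densities and $\ell$ a function. With means and standard deviations taken under $q'$,*
$$q\big(\ell\ge\mathbb E'\ell-2\,\mathrm{sd}'(\ell)\big)\ge\tfrac12\exp\big\{-\mathrm{KL}(q'\Vert q)-2\,\mathrm{sd}'(\log(q'/q))\big\}.$$

*Proof.* By Chebyshev's inequality, with $q'$-probability at least $1/2$ both $\ell$ and $\log(q'/q)$ lie within two standard deviations of their means. Change measure on this event. ∎

Fix $\delta\in(0,1/8]$. The *window* ending at $n$ consists of the steps $m,\dots,n$, where $m=n+1-\lceil N_n^{1-\delta}\rceil$. If $m<1$ then $n\le(2N_0)^{1-\delta}$, so such steps $n$ contribute $o(1)$ to the clock.

If $m\ge1$, then $N_m\ge N_n/2$. By (7) and (9), all $\theta_i$ and $\Theta_i$ in the window differ negligibly from $\theta_m$. The same holds on $\mathcal T_n$ for $\log q_\theta$, and for $\xi_\theta$ because $\nabla_\theta\xi_\theta=-S_\theta+\nabla D$.

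**Lemma A.2.** *Consider the conditioned sampler and a window with $m\ge1$. Let $\ell=\xi_{\theta_m}$, and let $r_0$ be $\mathcal F_m$-measurable with $q_{\theta_m}(\ell\ge r_0)\ge N_n^{-1+2\delta}$. Conditionally on $\mathcal F_m$:*

*(a) except with probability $\exp(-N_n^\delta/8)$, some step $i$ of the window has $\ell(X_{i+1})\ge r_0$;*

*(b) except with probability $o(1)$, we have $\ell(X_{n+1})\ge r_0-b_n^2\log d$.*

*Proof.* Put $p(r)=q_{\theta_m}(\ell\ge r)$. At step $i$ of the window, the proposal density lies between $\frac12q_{\theta_m}1_{\mathcal T_i}$ and $2q_{\theta_m}$. The acceptance probability is within a factor two of $\min\{1,e^{\ell(Y_{i+1})-\ell(X_i)}\}$.

Let $r\le r_0$. By (9), the proposal has $\ell\ge r$ with probability at least $p(r)/4$. Hence $\ell(X_{i+1})\ge r$ with probability at least $p(r)/8$, whatever the past. Taking $r=r_0$ proves (a).

For (b) we must rule out a slow descent through many small accepted moves. Put $\Lambda=\log d\ge4$, and let $r$ maximize $e^{r/\Lambda}p(r)$ on $(-\infty,r_0]$. The maximum exists because this function is upper semicontinuous and vanishes at $-\infty$. Then
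$$r\ge r_0-\Lambda\log N_n,\qquad p(r-y)\le e^{y/\Lambda}p(r)\quad\text{for }y\ge0 .$$

Define $g(x)=\min\{(r-\ell(x))_+,\Lambda\}$. At each step, $g$ becomes zero with probability at least $p(r)/8$. It can increase only if $\ell(X_i)>r-\Lambda$. A proposal $Y$ with $z=\ell(X_i)-\ell(Y)>0$ increases it by at most $z$, and is accepted with probability at most $2e^{-z}$. Since $ze^{-z}\le e^{-z/2}$, the expected increase is at most
$$4\,\mathbb E_{\theta_m}\min\{1,e^{(\ell-r+\Lambda)/2}\}=2\int_0^\infty e^{-y/2}\,p(r-\Lambda-y)\,\mathrm dy\le8e\,p(r).$$
Thus $\mathbb E[g(X_{i+1})\mid\mathcal F_i]\le(1-p(r)/8)\,g(X_i)+8e\,p(r)$. Iterating and applying Markov's inequality,
$$\Pr\big[\ell(X_{n+1})\le r-\Lambda\mid\mathcal F_m\big]\le e^{-N_n^\delta/8}+64e/\Lambda .$$
Finally, $r-\Lambda\ge r_0-b_n^2\log d$. ∎

## B Proofs Concerning the Scaling Limit

*Proof of Theorem 4.2.* By (5) and (R3), we may use the sampler conditioned on $\mathcal T_n=\mathcal T$. Fix $\delta\in(0,1/8]$ and write
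$$\vartheta_n=\vartheta(\tau_n),\qquad v_n=\theta_n-\vartheta_n,\qquad f=u/\sigma .$$
Let $\bar n$ be the last $n$ with $\tau_n\le\bar\tau$. Let $\zeta$ be the smaller of $\bar n$ and the first $n$ with $|v_n|>c_0\sqrt d$. The small constant $c_0$ depends only on $\kappa$.

For $n<\zeta$ we have $\sqrt d/(2\kappa)\le\sigma(\theta_n)\le\sqrt{\kappa d}$. On the set of parameters obeying these bounds, (R1) shows that $\sigma$ is $C$-Lipschitz, $f$ is $C/\sqrt d$-Lipschitz, $|f|\le C$ and $\|f\|\le C/\sqrt d$. Moreover, $\nabla D=-\nabla^2\Phi\,u$ is $C$-Lipschitz and bounded by $C\sqrt d$.

**Step 1: an event of high probability.** Let $F$ be as in (R2), with standard deviation $s\le\sqrt{\kappa d}$. Chernoff's bound with $\lambda=b_j/(s+\delta\sqrt d)$ gives
$$q_\theta\big(F>b_j(s+\delta\sqrt d)\big)\le\exp\big\{-b_j^2+\tfrac12\lambda^2s^2+\kappa d\lambda^3\big\}\le N_j^{-1-c\delta}.\tag{10}$$
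By (5), these probabilities sum to $o(1)$ over $j\le\bar n$. For $t\in\{0,\sqrt\delta\}$, identity (1) and concavity of the square root give, at $\theta=\theta_j$,
$$\mathrm{sd}(\xi_\theta+t\,v_j\cdot S_\theta)\le\sigma-t\,v_j\cdot\nabla D/\sigma+C\delta\sqrt d .$$
Using also (R3), with high probability every $j<\zeta$ satisfies the following, where $\theta=\theta_j$ and $Y=Y_{j+1}$:
$$\max_{\|w\|\le1}w\cdot S_\theta(Y)\ge d/\kappa,\qquad|v_j\cdot S_\theta(Y)|+|u(\theta)\cdot S_\theta(Y)|\le Cb_j\sqrt d,\tag{11}$$
$$\xi_\theta(Y)+t\,v_j\cdot S_\theta(Y)\le b_j\Big(\sigma(\theta)-t\,\frac{v_j\cdot\nabla D(\theta)}{\sigma(\theta)}+C\delta\sqrt d\Big)\quad\text{for }t\in\{0,\sqrt\delta\}.\tag{12}$$

For a matching lower bound, consider a window with $1\le m<\zeta$. Apply Lemma A.1 to $q'\propto q_{\theta_m}e^{\lambda\ell}$, where $\ell=\xi_{\theta_m}$ and $\lambda=(1-2\delta)b_n/\sigma(\theta_m)$. By (R2),
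$$\mathbb E'\ell=(1-2\delta)b_n\sigma(\theta_m)+O(b_n^2),\qquad\mathrm{sd}'(\ell)=O(\sqrt d),\qquad\mathrm{KL}(q'\Vert q_{\theta_m})=\big((1-2\delta)^2+o(1)\big)\log N_n .$$
So Lemma A.2 applies with $r_0=(1-3\delta)b_n\sigma(\theta_m)$. By a union bound, its conclusion (a) holds in all these windows with high probability.

Call a step $n<\zeta$ *poor* if $\xi_{\theta_n}(X_{n+1})<(1-4\delta)b_n\sigma(\theta_n)$. Since $b_n\log d=o(\sqrt d)$, conclusion (b) and Markov's inequality show that, with high probability,
$$\sum_{n\text{ poor}}\gamma_nb_n=o(\sqrt d).\tag{13}$$
We work on the intersection of these events. The rest of the proof is deterministic.

**Step 2: each state is released quickly.** Suppose $x=Y_{j+1}$ is accepted at step $j$ and is still the state after step $n<\zeta$. Put $\ell_i=\xi_{\theta_i}(x)$ and $h=K\delta b_j/\sqrt d$. We claim that, for a large constant $K=K(\kappa)$,
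$$\Gamma_{j,n}<h\qquad\text{and}\qquad\ell_n\le\ell_j.\tag{14}$$

Consider $i\in[j,n)$ with $\Gamma_{j,i}<h$. By (7), $|\theta_i-\theta_j|\le Ch\sqrt d=o(\sqrt d)$. Since $\vartheta_i$ is interior, (6) and (7) give, for $\|w\|\le1$,
$$|w\cdot\nu_i|\le\kappa\,(\theta_{i+1}-\vartheta_i)\cdot\nu_i\le Cc_0\gamma_id.\tag{15}$$
Take the maximizing $w$ in (11). By (R3), $w\cdot S_i\ge d/\kappa-o(d)$. For small $c_0$ it follows that $w\cdot(\gamma_iS_i-\nu_i)\ge\gamma_id/(2\kappa)$. By (6), the left side is at most $\kappa^2\sqrt d\,|\Delta_i|$. Then (7) yields
$$S_i\cdot\Delta_i\ge\gamma_id/(4\kappa^7).$$
Next, $u(\theta_i)\cdot S_i=o(d)$ by (11), (R1) and (R3). Together with (15), this gives
$$\nabla D(\theta_i)\cdot\Delta_i=-u(\theta_i)\cdot(\gamma_iS_i-\nu_i)+O(|\Delta_i|^2)\le(Cc_0+o(1))\gamma_id .$$
For small $c_0$ we conclude that
$$\ell_{i+1}-\ell_i=(\nabla D(\theta_i)-S_i)\cdot\Delta_i+O(\sqrt d\,|\Delta_i|^2)\le-c\gamma_id.\tag{16}$$

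Suppose the first part of (14) fails, and take the least $n$ for which it does. By (16) and by (12) with $t=0$,
$$\ell_n\le b_j\big(\sigma(\theta_j)+C\delta\sqrt d-cK\delta\sqrt d\big).$$
The window ending at $n$ has $\Gamma_{m,n}\le4N_n^{-\delta}<h$, so $x$ is the state throughout that window. Conclusion (a) therefore forces
$$\ell_n\ge(1-3\delta)b_n\sigma(\theta_m)-o(1)\ge b_j\big(\sigma(\theta_j)-C\delta\sqrt d\big).$$
These bounds are incompatible for large $K$. This proves the first part of (14), and (16) gives the second.

**Step 3: the drift.** With $j$ and $n$ as above, (14) gives $b_n=(1+o(1))b_j$ and $|\theta_n-\theta_j|+|v_n-v_j|\le C\delta b_n$. By (R3),
$$|v_n\cdot S_n-v_j\cdot S_j|\le C\delta b_n\sqrt d.\tag{17}$$
In particular, (11) shows that $v_n\cdot S_n\le Cb_n\sqrt d$ for every $n<\zeta$.

If $n$ is not poor, then $\ell_j\ge\ell_n\ge b_j(\sigma(\theta_j)-C\delta\sqrt d)$. Substitute this into (12) with $t=\sqrt\delta$ and divide by $t$:
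$$v_j\cdot S_j\le b_j\Big(-\frac{v_j\cdot\nabla D(\theta_j)}{\sigma(\theta_j)}+C\sqrt{\delta d}\Big).$$
The fraction is $O(\sqrt d)$, and it changes by $o(\sqrt d)$ when $j$ is replaced by $n$. With (17), we obtain
$$v_n\cdot S_n\le b_n\big(v_n\cdot\nabla^2\Phi(\theta_n)f(\theta_n)+C\sqrt{\delta d}\big).\tag{18}$$

**Step 4: Grönwall's inequality.** Let $\Psi_n=B(\vartheta_n,\theta_n)$, so that $\Psi_0=0$ and $\Psi_n\ge|v_n|^2/(2\kappa)$. Apply (8) with $z=\vartheta_n$, and then move the first argument along (4). For $n<\zeta$ this gives
$$\Psi_{n+1}-\Psi_n\le\gamma_nv_n\cdot S_n-\gamma_nb_nf(\vartheta_n)\cdot\big(\nabla\Phi(\theta_n)-\nabla\Phi(\vartheta_n)\big)+C\gamma_n^2d .$$
On a poor step the right side is at most $C\gamma_nb_n\sqrt d$. On the other steps we use (18) and the two estimates
$$\big|v_n\cdot\nabla^2\Phi(\theta_n)\big(f(\theta_n)-f(\vartheta_n)\big)\big|\le C|v_n|^2/\sqrt d,$$
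$$\big|f(\vartheta_n)\cdot\big(\nabla^2\Phi(\theta_n)v_n-\nabla\Phi(\theta_n)+\nabla\Phi(\vartheta_n)\big)\big|\le C|v_n|^2/\sqrt d .$$
The first follows from the Lipschitz bound on $f$, and the second from the bound on $\nabla^3\Phi$. Summing and using (13), for $n\le\zeta$,
$$\Psi_n\le C\sqrt\delta\,d+o(d)+\frac C{\sqrt d}\sum_{i<n}\gamma_ib_i\Psi_i .$$
Since $\tau_n\le\kappa\sqrt d$, Grönwall's inequality gives $|v_n|^2\le C\sqrt\delta\,d$ for $n\le\zeta$. Choose $\delta$ with $C\sqrt\delta<\min\{c_0,\varepsilon\}^2$. Then $\zeta=\bar n$, and the theorem follows. ∎

## C Proofs Concerning Mixing Times

Assume (E), and let $R\ge1$ bound the diameter of $\mathcal Y$. For a unit vector $v$ and $|\lambda|\le1/\kappa$, we have $\log\mathbb E_\theta e^{\lambda v\cdot S_\theta}\le\kappa\lambda^2/2$. Hence
$$q_\theta(|v\cdot S_\theta|>y)\le4e^{-y/\kappa}.\tag{19}$$
In all our applications $k\le N_0$. A union bound over coordinates then shows that (9) holds with
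$$G_n=C(\sqrt k\log N_n+R),\qquad\mathcal T_n=\{|T-\eta(\theta^*)|\le G_n/2\}.$$
We condition on these sets throughout this appendix. Write
$$D_n=D(\theta_n),\qquad H_n=\sqrt{1+D_n},\qquad V_n=e^{H_n}-e .$$
Then $V_n\ge D_n$, and $D_n$ is comparable to $|u(\theta_n)|^2$. Inequality (8) with $z=\theta^*$ becomes
$$D_{n+1}\le D_n-\gamma_n\xi_{\theta_n}(X_{n+1})+C\gamma_n^2G_n^2.\tag{20}$$

The next lemma is non-asymptotic. Its constants $C$ and $1/c$ are at most fixed powers of $\kappa$.

**Lemma C.1.** *Let $\omega_n=G_n(\gamma_nG_n+\rho_n)$, where $\rho_n=0$ for the unperturbed sampler and $\rho_n=N_n^{-1/\kappa}$ otherwise. If $\omega_n\le c$, then*
$$\mathbb E[V_{n+2}\mid\mathcal F_n]\le(1-c\gamma_{n+1})\,\mathbb E[V_{n+1}\mid\mathcal F_n]+C\gamma_{n+1}\omega_n .$$

*Proof.* All expectations are conditional on $\mathcal F_n$. Let $\ell=\xi_{\theta_n}$ and $u=u(\theta_n)$. On $\mathcal T_{n+1}$, the functions $\log q_\theta$ and $\xi_\theta$ for $\theta\in\{\Theta_n,\theta_{n+1},\Theta_{n+1}\}$ differ from those at $\theta_n$ by at most $C\omega_n$.

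A proposal is rejected only in favor of a heavier state. So $\ell(X_{n+1})\ge\ell(Y_{n+1})-C\omega_n$. If the state exceeds a proposal by $z$ in log-weight, the next state exceeds that proposal on average by $\varphi(z)=z_+(1-e^{-z_+})$. As $\varphi$ is nondecreasing and $2$-Lipschitz,
$$\mathbb E\,\ell(X_{n+2})\ge\mathbb E\,\ell(Y_{n+2})+\mathbb E\,\varphi\big(\ell(Y_{n+1})-\ell(Y_{n+2})\big)-C\omega_n .$$
The first term is at least $-C\omega_n$. Indeed $\mathbb E_\theta\xi_\theta=0$, and by the Cauchy-Schwarz inequality conditioning changes this mean by at most $CRN_n^{-\kappa}$.

On $\mathcal T_n\times\mathcal T_n$, the two proposals have joint density at least $\frac14q_{\theta_n}\otimes q_{\theta_n}$. Under this product law, $W=\ell(Y)-\ell(Y')$ is symmetric. By (E) and (19), $\mathbb EW^2\ge c|u|^2$ and $\mathbb EW^4\le C|u|^4$. The Paley-Zygmund inequality gives $\Pr[W\ge c|u|]\ge c$. Restricting to $\mathcal T_n\times\mathcal T_n$ again costs at most $C\omega_n$. Therefore
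$$\mathbb E\,\xi_{\theta_{n+1}}(X_{n+2})\ge c\min\{|u|,|u|^2\}-C\omega_n\ge c\,D_n/H_n-C\omega_n.\tag{21}$$

Write $\gamma=\gamma_{n+1}$. By (20) and concavity, $H_{n+2}\le H_{n+1}+y$, where
$$y=\frac{\gamma\,\big(C\omega_n-\xi_{\theta_{n+1}}(X_{n+2})\big)}{2H_{n+1}},\qquad|y|\le C\gamma G_n\le1 .$$
Hence $V_{n+2}-V_{n+1}\le e^{H_{n+1}}(y+y^2)$, with $y^2\le C\gamma\omega_n$. The function $\sqrt{1+D}$ is $C$-Lipschitz, so $|H_{n+1}-H_n|\le C\gamma_nG_n$. Replacing $H_{n+1}$ by $H_n$ therefore costs at most $C\gamma\omega_ne^{H_n}$. By (21),
$$\mathbb E[V_{n+2}-V_{n+1}]\le\gamma e^{H_n}\big(-cD_n/H_n^2+C\omega_n\big)\le-c\gamma V_n+C\gamma\omega_n(V_n+e).$$
The last step uses $1-H^{-2}\ge\frac12(1-e^{1-H})$ for $H\ge1$. Since $V_{n+1}\le V_n+C\omega_n(V_n+e)$ and $\omega_n$ is small, the claim follows. ∎

*Proof of Theorem 4.6.* Conditioning alters the first $n+N$ steps with probability at most $(n+N)N^{-4}\le C\omega$. We have $\omega_i\le C\omega$ and $V_1\le e^{CR}$. Lemma C.1 then gives $\mathbb ED_i\le C\omega$ for $i\ge n$. Summing (20) over $N$ steps,
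$$\frac1N\sum_{i=n}^{n+N-1}\mathbb E\,\xi_{\theta_i}(X_{i+1})\le C\omega .$$
Let $r_i$ be the probability of rejection at step $i$. Since $\varphi(z)\ge(1-e^{-z_+})^2$, Jensen's inequality gives
$$\mathbb E\,\xi_{\theta_i}(X_{i+1})=\mathbb E\,\xi_{\theta_i}(Y_{i+1})+\mathbb E\,\varphi\big(\xi_{\theta_i}(X_i)-\xi_{\theta_i}(Y_{i+1})\big)\ge r_i^2-C\omega .$$
The average of the $r_i$ is therefore at most $C\sqrt\omega$. By Pinsker's inequality and (9), the law of $Y_{i+1}$ is within $C\sqrt\omega$ of $\pi$. Finally, $X_{i+1}=Y_{i+1}$ unless step $i$ rejects. ∎

*Proof of Theorem 4.3.* Here $L\asymp\sqrt d$ and $R=O(\sqrt d)$. Since $N_n\ge\max\{N_0,n^{1/\kappa}\}$, we have $\sum_nN_n^{-2\kappa}=o(1)$, so conditioning is permitted for all time.

For fixed $\varepsilon'>0$, the annealing path is interior and has $\sigma\ge c\varepsilon'\sqrt d$ up to time $(1-\varepsilon')L$. Theorem 4.2 applies there after enlarging $\kappa$. With high probability, therefore, $|\theta_n-\vartheta(\tau_n)|=o(\sqrt d)$ throughout that interval.

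**Lower bound.** Let $\tau_n\le(1-\varepsilon)L$. The state $X_n$ equals $Y_{j+1}$ for some $j<n$. Apply (10) to $F=u_0\cdot S_{\theta_j}$, with a union bound over $j$. With high probability,
$$u_0\cdot T(X_n)\le\max_{j<n}u_0\cdot\eta(\vartheta(\tau_j))+o(d)\le u_0\cdot\eta(\theta^*)-c\varepsilon d .$$
Under $\pi$, the statistic $u_0\cdot T$ has mean $u_0\cdot\eta(\theta^*)$ and variance $O(d)$. The total variation distance therefore tends to one.

**Upper bound: approaching the target.** Let $n_1$ be the last step with $\tau_{n_1}\le(1-\varepsilon')L$. With high probability $H_{n_1}\le C\varepsilon'\sqrt d$, where $C$ does not depend on $\varepsilon'$. Let $n_2$ be the first $n\ge n_1$ at which $|u(\theta_n)|\le d^{1/4}$ or $\tau_n\ge(1+\varepsilon/2)L$.

Take $\delta=1/8$, and consider a window in which $u=u(\theta_m)$ has $|u|\ge d^{1/4}/2$. Put $h=b_nu/(2\sqrt\kappa\,|u|)$. By (5), $\theta_m+h$ lies between $\theta_m$ and $\theta^*$. For $q'=q_{\theta_m+h}$ and $\ell=\xi_{\theta_m}$, condition (E) gives
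$$\mathrm{KL}(q'\Vert q_{\theta_m})\le\tfrac14\log N_n,\qquad\mathrm{sd}'\big(\log(q'/q_{\theta_m})\big)\le b_n/2,\qquad\mathbb E'\ell\ge cb_n|u|,\qquad\mathrm{sd}'(\ell)\le C|u| .$$
Apply Lemmas A.1 and A.2(b), noting that $b_n\log d=o(d^{1/4})$. With high probability,
$$\xi_{\theta_n}(X_{n+1})\ge cb_nH_n\qquad\text{for }n_1\le n<n_2,$$
except on steps that contribute $o(\sqrt d)$ to the clock.

By (20), $H_{n+1}-H_n$ is at most $-\gamma_n\xi_{\theta_n}(X_{n+1})/(2H_n)$ plus $\gamma_n$ times a negligible term. At every step, $\xi_{\theta_n}(X_{n+1})\ge-|\xi_{\theta_n}(Y_{n+1})|-o(1)$, and $\mathbb E[\,|\xi_{\theta_n}(Y_{n+1})|\mid\mathcal F_n]\le CH_n$. The total increase of $H$ on the exceptional steps thus has mean $o(\sqrt d)$, by (5). Consequently, with high probability,
$$0\le H_{n_2}\le C\varepsilon'\sqrt d-c(\tau_{n_2}-\tau_{n_1})+o(\sqrt d).$$
Choose $\varepsilon'$ to be a small multiple of $\varepsilon$. Then $\tau_{n_2}<(1+\varepsilon/2)L$, and hence $|u(\theta_{n_2})|\le d^{1/4}$.

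**Upper bound: mixing.** Condition on $\mathcal F_{n_2}$, on the event that these last two inequalities hold. Then $V_{n_2+1}\le\exp(Cd^{1/4})$. The errors in Lemma C.1 satisfy $\omega_i\le N_i^{-1/(2\kappa)}$, and $N_i\ge N_ne^{-\Gamma_{i,n}}$. Iterating the lemma gives
$$\mathbb EV_n\le\exp\big(Cd^{1/4}-c\,\Gamma_{n_2,n}\big)+CN_n^{-c}.$$
Suppose $\tau_{n+1}\ge(1+\varepsilon)L$. By (5), $\Gamma_{n_2,n}\ge c\varepsilon d^{1/3}$ and $\log N_n\le Cd^{1/3}+\Gamma_{n_2,n}$. Hence $G_n^2\,\mathbb EV_n\to0$, uniformly over all such $n$.

The probability of rejection at step $n$ is at most
$$\mathbb E\big[\,|\theta^*-\Theta_n|\,|T(X_n)-T(Y_{n+1})|\,\big]\le CG_n\big(\sqrt{\mathbb EV_n}+N_n^{-1/\kappa}\big)=o(1).$$
By Pinsker's inequality and (9), the law of $Y_{n+1}$ is within $o(1)$ of $\pi$. The same then holds for $X_{n+1}$. ∎

## D Proofs Concerning Replay

*Proof of Proposition 4.5.* Let $\mathcal Y$ be the Euclidean ball of radius $2L$ about $\theta^*$, with $\|v\|=|v|/(4L)$. Here $\Phi=|\theta|^2/2$ and $S_\theta(x)=x-\theta$, and the functions $\psi$ in (R2) are quadratic. Gaussian concentration gives (R3) with $\mathcal T=\{|x-\theta^*|\le2L+2\sqrt d\}$. After enlarging $\kappa$, the system satisfies the hypotheses of Theorem 4.3.

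Put $N_n=N_0+n$ and $\beta=\frac14\min\{\alpha,1-\alpha\}$, and enlarge $\kappa$ again so that $\kappa\ge1/\beta$. Run the recursion (2) on the states of the replay algorithm. Let $\zeta$ be the first $n$ at which
$$|\theta_n-\theta^*|>3L/2\qquad\text{or}\qquad|\Theta_n-\theta_n|>N_n^{-\beta}.$$
From time $\zeta$ onward, replace $\Theta_n$ by $\theta_n$. The result is a $\kappa$-perturbed sampler that agrees with the replay algorithm on $\{\zeta=\infty\}$. By Corollary 4.4(i), it suffices to show that $\Pr[\zeta<\infty]=o(1)$. We may condition proposals on the sets of Appendix C. The increments of $\theta_n$ are then negligible, so the constraint in (2) is inactive up to time $\zeta$.

**The first condition.** By (20), $D_{n+1}-D_n$ is at most $-\gamma_n\xi_{\theta_n}(Y_{n+1})$ plus $\gamma_n$ times a negligible term. The variable $\xi_{\theta_n}(Y_{n+1})$ has negligible conditional mean and conditional second moment $O(d)$. For this schedule, $d\sum_n\gamma_n^2=o(1)$, and $\sum_n\gamma_nN_n^{-c}=o(1)$ for every fixed $c>0$. Doob's inequality gives $\sup_nD_n\le D_0+1$ with high probability. Since $D_n=|\theta_n-\theta^*|^2/2$, the first condition is never met.

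**The second condition.** With high probability, all seeds lie in $\mathcal T_0$ and their mean is within $N_0^{-1/3}$ of $\theta_0$. For $n<\zeta$, the mean $\bar Z_n$ of the buffer is then within $N_0^{2/3}/N_n\le N_n^{-1/3}$ of $\theta_{n+1}$. Writing $E_n=\Theta_n-\theta_n$, we obtain
$$E_{n+1}=(1-N_n^{-\alpha})E_n+N_n^{-\alpha}(W_n+r_n),\qquad|r_n|\le N_n^{-1/3}+N_n^{\alpha-1}G_n .$$
Here $W_n=(Z_n-\bar Z_n)1_{\{n<\zeta\}}$ are martingale differences with $|W_n|\le G_n$.

Fix $n$. On $\{n\le\zeta\}$, unroll this recursion over the last $\min\{n,\lceil N_n^{\alpha+\beta}\rceil\}$ steps, during which $N_i\ge N_n/2$. There are three contributions to $E_n$.

- The initial term is zero or at most $\exp(-N_n^\beta)$.
- The terms $r_i$ contribute $o(N_n^{-\beta})$.
- The martingale term has deterministic weights, and the squares of its increment bounds sum to at most $CN_n^{\beta-\alpha}G_n^2\le N_n^{-3\beta+o(1)}$.

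By Azuma's inequality in each coordinate, the martingale term exceeds $N_n^{-\beta}/2$ with probability at most $2d\exp(-N_n^{\beta-o(1)})$. These probabilities sum over $n$ to $o(1)$. With high probability the second condition is never met either, so $\zeta=\infty$. ∎
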